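# A first-moment proof of the rate of convergence to the limiting regime in the infinite-server queue

Claude

*Autonomous unpublished manuscript*

### Abstract.

For an initially empty $M/G/\infty$ system with arrival rate $\lambda$ and service time distribution $B$ of finite mean $b$, the law of the number of customers at time $t$ is within $\lambda\int_t^\infty(1-B(x))\,dx$ of its limit in total variation. We prove this from the definition of the system by computing one expectation. Golovastova's general estimate follows with a smaller constant, and so do her rates for light tails and for regularly varying tails of index $-\alpha$, the latter for all $\alpha>1$. A separate calculation shows that the factor $1/(\alpha+1)$, which she states for $\alpha>2$, is valid exactly when $\lambda b\ge\ln\frac{\alpha+1}{\alpha-1}$. The factor $1/(\alpha-1)$ is valid at every load.

## 1. Introduction.

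Customers arrive at infinitely many servers in a Poisson flow of rate $\lambda>0$. Their service times are i.i.d., independent of the flow, and have distribution function $B$. We write $\overline B=1-B$ and assume throughout that $0<b=\int_0^\infty\overline B(x)\,dx<\infty$. The system starts empty, and $Q(t)$ denotes the number of customers in it at time $t$. Put

$$\rho=\lambda b,\qquad \rho(t)=\lambda\int_0^t\overline B(x)\,dx,\qquad \Delta(t)=\rho-\rho(t)=\lambda\int_t^\infty\overline B(x)\,dx,$$

$$P_k(t)=P(Q(t)=k),\qquad P_k=\lim_{t\to\infty}P_k(t),\qquad \varphi(t)=\sup_k|P_k(t)-P_k|.$$

The general estimate of Golovastova [6] is

$$\varphi(t)\le C_\rho\,\Delta(t),\qquad C_\rho=2\,\frac{\rho^{[\rho]}}{[\rho]!},\tag{1}$$

where $[\,\cdot\,]$ is the integer part. She obtains it by expanding the difference of the explicit Poisson expressions for $P_k(t)$ and $P_k$. She also obtains an exponential rate for light tails and a power rate for regularly varying tails. For these she uses Stadje's formula for the busy period [9], tail estimates for geometric sums, and the theorems of Afanasyeva and Tkachenko [2] on regenerative processes. For state-dependent input, under conditions on the service hazard rate, Veretennikov [10] proves power rates using Lyapunov functions.

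The shortest route to (1) that I know from published results has three steps. One proves that $Q(t)$ is Poisson, represents the limit as the sum of $Q(t)$ and an independent Poisson variable, and applies the coupling inequality. This already gives $\varphi\le\Delta$, so I do not claim that inequality as new. For exact distances between Poisson laws, see Adell and Jodrá [1].

Section 3 shows that the first two steps are unnecessary. We compare the system at two finite times by discarding its old customers. No distribution is computed, no stationary version is constructed, and the existence of the limit comes out of the same inequality. The underlying ideas are classical: the coupling inequality goes back to Doeblin, and the comparison of queues started empty at different times to Loynes [7]. Blanchet and Dong [4] use a related backward construction to simulate infinite-server systems.

Section 4 derives the rates for light and heavy tails. Section 5, which the earlier proofs do not use, finds the exact asymptotic constant. It proves the last displayed estimate of [6] for all parameters at which it is true, and shows that it fails at the others.

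## 2. Results used. Classes of service time distributions.

Two classes of distributions will appear.

1. $B$ has a *light tail* if it satisfies Cramér's condition: for some $s>0$,
$$M_s=\int_{[0,\infty)} e^{sx}\,dB(x)<\infty.$$

2. $B$ has a *regularly varying tail* of index $-\alpha$ if $\overline B(x)\sim x^{-\alpha}\mathscr L(x)$ as $x\to\infty$. Here $\mathscr L$ is positive and measurable, and $\mathscr L(cx)/\mathscr L(x)\to1$ for each $c>0$.

**Property 1** (Karamata). *In the second case, if $\alpha>1$, then*

$$\int_t^\infty\overline B(x)\,dx\sim\frac{\mathscr L(t)}{(\alpha-1)\,t^{\alpha-1}},\qquad t\to\infty.$$

See [3, Proposition 1.5.10]. This property only evaluates $\Delta(t)$ for this class and plays no part in the general estimate.

## 3. Estimates by discarding old customers. The general formula.

**Theorem 1.** *For the system of Section 1 and every $A\subset\{0,1,2,\dots\}$, the limit $\pi(A)=\lim_{T\to\infty}P(Q(T)\in A)$ exists, and*

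$$|P(Q(t)\in A)-\pi(A)|\le\lambda\int_t^\infty\overline B(x)\,dx,\qquad t\ge0.\tag{2}$$

**Proof.** Fix $T>t$. Let $R$ be the number of customers present at time $T$ who arrived no later than $T-t$. Customers do not affect one another, so $Q(T)-R$ is the number held at time $T$ by a system opened empty at time $T-t$. Since the input is stationary, $Q(T)-R$ has the law of $Q(t)$.

The events $\{Q(T)\in A\}$ and $\{Q(T)-R\in A\}$ coincide unless $R\ge1$. Arrivals occur at rate $\lambda$, and a customer who arrives at $T-x$ is still present at $T$ with probability $\overline B(x)$. Hence

$$|P(Q(T)\in A)-P(Q(t)\in A)|\le P(R\ge1)\le ER=\lambda\int_t^T\overline B(x)\,dx.$$

Since $\overline B$ is integrable, the limit exists by Cauchy's criterion. Letting $T\to\infty$ gives (2). $\square$

Taking $A=\{k\}$, we get

$$\varphi(t)\le\Delta(t),\qquad t\ge0.\tag{3}$$

This contains (1), because $C_\rho=2\prod_{1\le j\le[\rho]}(\rho/j)\ge2$.

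**Remark.** The continuity of $B$, assumed in [6], was not used. Of the input we used only its stationarity and its mean rate. Thus Theorem 1 and Section 4 hold for any stationary point process of arrivals with finite intensity $\lambda$, independent of the service times.

## 4. Estimates for the two classes of distributions.

### 4.1 Light tails.

If $M_s<\infty$, Markov's inequality gives $\overline B(x)\le M_se^{-sx}$. Then (3) yields

$$\varphi(t)\le\frac{\lambda M_s}{s}\,e^{-st},\qquad t\ge0.\tag{4}$$

This is the estimate $\varphi(t)<C_\delta e^{-\delta t}$ of [6, §4.1], with $\delta=s$ and any $C_\delta>\lambda M_s/s$.

### 4.2 Heavy tails. Regular variation.

Let $\overline B(x)\sim x^{-\alpha}\mathscr L(x)$ with $\alpha>1$. By (3) and Property 1, for each $\varepsilon>0$ and all sufficiently large $t$,

$$\varphi(t)\le\frac{(1+\varepsilon)\,\lambda\,\mathscr L(t)}{(\alpha-1)\,t^{\alpha-1}}.\tag{5}$$

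This is the rate of [6, §4.2], where $\alpha>2$ is required. The constant stated there is different, and we examine it next.

## 5. Comparison with the exact formulas. The sharp constant.

Put $p_k(x)=e^{-x}x^k/k!$ for $k\ge0$, and $p_{-1}=0$. In this section only, we use the classical formula (see [8, p. 206])

$$P_k(t)=p_k(\rho(t)),\qquad P_k=p_k(\rho),$$

and the standard identity $p_k'=p_{k-1}-p_k$. Let

$$D(\rho)=\max_{k\ge0}|p_{k-1}(\rho)-p_k(\rho)|.$$

The term $k=0$ shows that $D(\rho)\ge e^{-\rho}>0$.

**Theorem 2.** *For the system of Section 1 and all $t\ge0$,*

$$\varphi(t)\le\tfrac12\,C_\rho\,e^{-\rho(t)}\Delta(t),\qquad |\varphi(t)-D(\rho)\Delta(t)|\le2\Delta(t)^2.$$

The first bound is half of the intermediate bound from which (1) is deduced in [6].

**Proof.** By the mean value theorem, $P_k-P_k(t)=\Delta(t)\,p_k'(\xi_k)$ for some $\xi_k\in[\rho(t),\rho]$. Both $p_{k-1}(\xi_k)$ and $p_k(\xi_k)$ lie between $0$ and

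$$e^{-\rho(t)}\max_j\frac{\rho^j}{j!}=\tfrac12\,C_\rho\,e^{-\rho(t)},$$

which gives the first bound. Next, $|p_j'|\le1$ on $[0,\infty)$ for all $j$, so $|p_k''|\le2$ and $|p_k'(\xi_k)-p_k'(\rho)|\le2\Delta(t)$. Taking the supremum over $k$ gives the second bound. $\square$

For a regularly varying tail with $\alpha>1$, it follows that

$$\varphi(t)\sim D(\rho)\,\frac{\lambda\,\mathscr L(t)}{(\alpha-1)\,t^{\alpha-1}},\qquad t\to\infty.\tag{6}$$

The last display of [6] asserts that for $\alpha>2$, each $\varepsilon>0$ and all sufficiently large $t$,

$$\varphi(t)\le\frac{(1+\varepsilon)\,e^{\rho}\,\mathscr L(t)}{\mu\,(\alpha+1)\,t^{\alpha-1}}.\tag{7}$$

Here $\mu$ is the mean length of a cycle consisting of a busy period and an idle period. By the alternating renewal theorem [5, Ch. XI], the limiting probability of being idle equals the mean idle period divided by the mean cycle length. Thus $e^{-\rho}=1/(\lambda\mu)$, that is, $e^\rho/\mu=\lambda$. So (7) is (5) with $\alpha+1$ in place of $\alpha-1$. The discrepancy arises where [6] applies Property 1 with the denominator $|\alpha+1|$.

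**Theorem 3.** *In the system of Section 1, let $\overline B(x)\sim x^{-\alpha}\mathscr L(x)$ with $\alpha>2$. Then assertion (7) is true if and only if*

$$\rho\ge\ln\frac{\alpha+1}{\alpha-1}.$$

*In particular, it is true for all $\alpha>2$ when $\rho\ge\ln3$.*

**Proof.** Put $q=(\alpha-1)/(\alpha+1)$, so that $q>1/3$. By (6), assertion (7) is equivalent to $D(\rho)\le q$. We must show that this is equivalent to $e^{-\rho}\le q$. Since $D(\rho)\ge e^{-\rho}$, it suffices to prove

$$D(\rho)\le\max\{e^{-\rho},\,1/3\}.$$

The function $p_j$ is largest at $x=j$, so $p_{j+1}(j+1)=p_j(j+1)\le p_j(j)$. Consequently

$$p_j(\rho)\le p_2(2)=2e^{-2}<1/3,\qquad j\ge2.$$

The terms of $D(\rho)$ with $k\ge3$ are therefore below $1/3$. If $\rho\ge2$, so are the other three, because $p_0(\rho)\le p_1(\rho)\le p_2(\rho)$. If $\rho<2$, these three terms are

$$e^{-\rho},\qquad e^{-\rho}\,|1-\rho|,\qquad e^{-\rho}\,\rho(2-\rho)/2,$$

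and none exceeds $e^{-\rho}$. $\square$

**Example.** Take $\lambda=1$ and $\overline B(x)=(1+x)^{-3}$, so that $\rho=1/2$, $\alpha=3$ and $\mathscr L=1$. Then

$$\varphi(t)\ge P_0(t)-P_0=e^{-1/2}\big(e^{\Delta(t)}-1\big)\ge\frac{e^{-1/2}}{2(1+t)^2}>\frac{0.3}{(1+t)^2},$$

whereas (7) would give $\limsup_{t\to\infty}t^2\varphi(t)\le1/4$.

Finally, $D(\rho)=e^{-\rho}$ for $\rho\le\ln 3$, and this tends to $1$ as $\rho\to0$. By (6), the constants in (3) and (5) are therefore the smallest that are valid at all loads.

## References

1. J. A. Adell, P. Jodrá. Exact Kolmogorov and total variation distances between some familiar discrete distributions. *J. Inequal. Appl.*, Article ID 64307 (2006).
2. L. G. Afanasyeva, A. V. Tkachenko. On the convergence rate for queueing and reliability models described by regenerative processes. *J. Math. Sci.*, 218, No. 2, 119–136 (2016).
3. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.
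4. J. Blanchet, J. Dong. Perfect sampling for infinite server and loss systems. arXiv:1312.4088.
5. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
6. E. A. Golovastova. On convergence rate for an infinite-channel queuing system with Poisson input flow (in Russian). arXiv:1711.07075.
7. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58, 497–520 (1962).
8. V. F. Matveev, V. G. Ushakov. *Queueing Systems* (in Russian). Moscow University Press, 1984.
9. W. Stadje. The busy period of the queueing system $M/G/\infty$. *J. Appl. Probab.*, 22, 697–704 (1985).
10. A. Yu. Veretennikov. On rate of convergence for infinite server Erlang–Sevastyanov's problem. arXiv:1310.5973.
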